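# Multi-Cell Labelings for Multilevel Flash Memories: The Page Rates at Which Treating Interference as Noise Loses Nothing

Claude

*Autonomous unpublished manuscript*

### Abstract

We study flash memories whose $k$ pages are encoded independently and mapped to voltage levels by a labeling that acts on many cells at once. For every memoryless cell channel with finitely many outputs, and with uniform inputs, we determine the page rates at which Treating Interference as Noise (TIN) decoding asymptotically attains the sum rate of Successive Cancelation (SC) decoding. The answer is a single-letter formula. Its auxiliary variables have bounded alphabets and split the cell level into parts that are conditionally independent given the readback output. We find the optimal splittings for the Program/Erase (P/E) cycling models of Huang, Siegel, and Yaakobi, and obtain rates that time sharing of single-cell labelings cannot reach. For almost every channel, in contrast, TIN decoding attains the SC sum rate only when all pages have the same rate, however many cells are labeled together.

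## I. Introduction

A multilevel flash cell has $2^k$ voltage levels and holds one bit from each of $k$ pages, where $k=2$ for a multi-level cell (MLC) and $k=3$ for a three-level cell (TLC). Since the pages are encoded independently, Huang, Siegel, and Yaakobi [9] regarded them as the users of a multiple access channel. The designer can change this channel by changing the *labeling*, the bijection from bit patterns to levels.

In [9], TIN decoding, which decodes each page separately, was compared with SC decoding. Early in P/E cycling, Gray labeling makes their sum rates equal. Late in P/E cycling, no MLC labeling does. That paper also enlarged the rate regions by time sharing among labelings.

Time sharing is a special way to label a block of cells, so it is natural to allow *every* bijection between $n$ bits per page and the levels of $n$ cells. The sum rate alone is then easy to attain: give each page its own cells. This forces equal page rates, whereas SC decoding allows any division of the sum rate with at most one bit per cell for each page. We therefore ask which divisions of the SC sum rate are available to TIN decoding.

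In this paper, we answer this question for every $k$ and every memoryless cell channel with a finite output alphabet, assuming uniform inputs as in [9]. We call the set of these divisions the *lossless face* of the TIN region. It is governed by auxiliary variables that are independent given the output. Unlike the pages, they may be unconditionally dependent, and they may be random functions of the level. This freedom is the source of the gain over time sharing.

Apart from [9], the closest earlier result is Ahlswede's theorem on two descriptions without excess rate [1], and we use his wringing argument. That theorem concerns additive distortion measures and has no side information. Here each page is judged by its mutual information with a whole output sequence that the labeling does not see. The converse must also produce auxiliary variables that are conditionally independent given the output and jointly sufficient for it. Our achievability proof combines El Gamal–Cover coding [6] with random binning [14].

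Maximizing the information in a single description is the problem of Witsenhausen and Wyner [13]. Versions with separate encoders were solved in [5], [12] for observations that are assumed to be conditionally independent. Bijections that make components nearly independent, without conditioning, were studied in [11], and particular multidimensional labelings with bit-wise decoders were evaluated in [3]. We know of no earlier treatment of the lossless face.

The paper proceeds as follows. Section II gives the model. Section III introduces factorizations, and Section IV characterizes the lossless face. Section V treats specific channel models, and Section VI concludes.

We write $[i:j]=\{i,\ldots,j\}$ and $[k]=[1:k]$. For $S\subseteq[k]$, we put $U_S=(U_i)_{i\in S}$, $U=U_{[k]}$, and $R(S)=\sum_{i\in S}R_i$. Logarithms are binary, $\|\cdot\|$ is total variation distance, and $A-B-C$ denotes a Markov chain. The conditional total correlation is
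$$T(X|Z)=\sum_i H(X_i|Z)-H(X|Z).$$
It is nonnegative and does not increase when components of $X$ are deleted.

## II. System Model for Multi-Cell Labelings

The set of levels is $\mathcal V=[0:2^k-1]$. Cells are read through a memoryless channel $W(y|v)$ with $q$ outputs. Let $V$ be uniform on $\mathcal V$, and let $Y$ be its output, with distribution $p(y)>0$. Put $r=I(V;Y)$.

**Definition 1** *An $n$-cell labeling is a bijection $\sigma:(\{0,1\}^n)^k\to\mathcal V^n$.*

The page inputs $X_1,\ldots,X_k$ are independent and uniform on $\{0,1\}^n$, and $V^n=\sigma(X)$. Thus the pairs $(V_j,Y_j)$ are i.i.d. copies of $(V,Y)$. In bits per cell, the uniform rate regions of this multiple access channel are
$$\mathscr R^{TIN}_\sigma=\{R\geqslant0:\ nR_i\leqslant I(X_i;Y^n)\text{ for all }i\},$$
$$\mathscr R^{SC}_\sigma=\{R\geqslant0:\ nR(S)\leqslant I(X_S;Y^n|X_{S^c})\text{ for all }S\}.$$
For $n=1$, these are the regions of [9]. The SC sum rate is always $r$, and the TIN loss is given by
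$$nr-\sum_i I(X_i;Y^n)=T(X|Y^n).\tag{1}$$

Let $\mathscr R^{TIN}_\infty$ and $\mathscr R^{SC}_\infty$ be the closures of the unions over all $n$ and $\sigma$. Both are convex, because mutual informations add when labelings are placed side by side. The **lossless face** is
$$\mathscr F=\{R\in\mathscr R^{TIN}_\infty:\ R([k])=r\}.$$
Taking $n=k$ and storing page $i$ in cell $i$ shows that $(r/k,\ldots,r/k)\in\mathscr F$.

The SC region follows from a standard random binning calculation.

**Lemma 2.** *The region $\mathscr R^{SC}_\infty$ is the set of all $R\in[0,1]^k$ with $R([k])\leqslant r$.*

*Proof:* The constraints are clearly necessary. Choose $\sigma$ uniformly at random. The labels of two distinct level sequences agree on the pages in $S$ with probability at most $2^{-n|S|}$. By Jensen's inequality and the law of large numbers,
$$\mathbb E_\sigma H(X_S|Y^n)\geqslant-\mathbb E\log\big(p(V^n|Y^n)+2^{-n|S|}\big)\geqslant n\min\{k-r,|S|\}-o(n).$$
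No labeling exceeds $n\min\{k-r,|S|\}$, so some labeling is within $o(n)$ of this value for all $S$. For that labeling, $I(X_S;Y^n|X_{S^c})=n\min\{|S|,r\}-o(n)$. ∎

## III. Factorizations of the Cell Channel

In this section, we introduce the auxiliary variables and prove three lemmas.

**Definition 3** *A factorization is a tuple $U=(U_1,\ldots,U_k)$, jointly distributed with $(V,Y)$, such that*

- *(F1) $U-V-Y$;*
- *(F2) $I(U;Y)=r$;*
- *(F3) $U_1,\ldots,U_k$ are conditionally independent given $Y$.*

*The profile of a tuple $U$ is the pair $(\alpha,\beta)$ defined on nonempty sets $S\subseteq[k]$ by*
$$\alpha(S)=I(U_S;Y),\qquad\beta(S)=I(U_S;V|Y).$$

We say that $(\alpha',\beta')$ *dominates* $(\alpha,\beta)$ if $\alpha'\geqslant\alpha$ and $\beta'\leqslant\beta$. Let $\mathscr P$ be the convex set of pairs dominated by a convex combination of profiles of finite-valued factorizations.

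Conditions (F1) and (F2) imply $P(Y=\cdot\,|U)=W(\cdot|V)$. If $A_i=P(Y=\cdot\,|U_i)$, then (F3) and Bayes' rule give
$$P(Y=y|U_S)\ \propto\ p(y)\prod_{i\in S}\frac{A_i(y)}{p(y)}.\tag{2}$$

Let $\Gamma$ be the graph in which two outputs are adjacent if some level can produce both. The component $C$ of $\Gamma$ that contains $Y$ is also a function of $V$. It is the Gács–Körner common part of $V$ and $Y$ [8].

**Lemma 4.** *Let all variables be finite-valued, and let $A_i$ be a function of $(X_i,Z)$ for each $i$. Then, for every $Z'$ and $S$,*
$$T(X|Z)\geqslant T(A|Z)+T(X|A,Z),\tag{3}$$
$$I(X_S;Z'|A_S,Z)\leqslant\sum_{i\in S}I(X_i;Z'|A_i,Z)+T(X|Z,Z').\tag{4}$$

*Proof:* For (3), combine $H(X_i|Z)\geqslant H(A_i|Z)+H(X_i|A,Z)$ with $H(X|Z)=H(A|Z)+H(X|A,Z)$. For (4), we have $H(X_S|A_S,Z)\leqslant\sum_{i\in S}H(X_i|A_i,Z)$, while
$$\begin{aligned}H(X_S|A_S,Z,Z')&=H(X_S|Z,Z')-H(A_S|Z,Z')\\&\geqslant\sum_{i\in S}H(X_i|A_i,Z,Z')-T(X|Z,Z').\end{aligned}$$
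Subtracting gives (4). ∎

**Lemma 5.** *The profile of any factorization with values in Euclidean spaces is dominated by that of a factorization in which each $U_i$ takes at most $2^{(k+1)q}$ values. Consequently, $\mathscr P$ is closed.*

*Proof:* Consider the subgraph of $\Gamma$ induced by the support of $P(Y=\cdot\,|U_i)$. Let $K_i$ be its component containing $Y$. This is a function of $(U_i,Y)$. It is also a function of $(U_i,V)$, because the vertices $y$ of the subgraph with $W(y|V)>0$ form a clique containing $Y$. Replacing $U_i$ by $(U_i,K_i)$ therefore preserves (F1)–(F3) and $\beta$, and does not decrease $\alpha$.

Next, replace $(U_i,K_i)$ by its posterior $A_i=P(Y=\cdot\,|U_i,K_i)$, whose support is the connected set $K_i$. By (2), $\alpha$ is unchanged, and by data processing, $\beta$ does not increase. Thus $A$ is a factorization that dominates $U$.

Fix adjacent outputs $y,y'$. Given $Y=y$, the ratios $A_i(y')/A_i(y)$ are independent. By (2), their product is a fixed multiple of $W(y'|V)/W(y|V)$. Hence the product takes at most $2^k$ values and is positive with positive probability. Fixing positive values of the other ratios by Fubini's theorem, we see that each ratio almost surely lies in a set of at most $2^k$ numbers.

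The same holds almost surely on the event $A_i(y)>0$, since the law of $A_i$ given $Y=y$ has density $a(y)/p(y)$ with respect to its unconditional law. A probability vector with connected support is determined by that support and the ratios along a spanning tree. So $A_i$ takes at most $2^q2^{k(q-1)}$ values.

Finally, factorizations on fixed finite alphabets form a compact set, on which the profile is continuous. Thus $\mathscr P$ is closed. ∎

The next lemma turns approximate factorizations on growing alphabets into exact ones. It uses Blackwell's representation of an experiment by the law of its posterior [4]. It also uses the fact that $H(A|B)$ is uniformly continuous in total variation, with a modulus depending only on the alphabet size of $A$ [2].

**Lemma 6.** *Consider a sequence of finite-valued tuples $(Q,U)$ with $(Q,U)-V-Y$ and*
$$I(Q;V|Y)\to0,\qquad T(U|Y,Q)\to0,\qquad I(U,Q;Y)\to r.$$
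*Every limit point of $\big(I(U_S,Q;Y),\,I(U_S;V|Y,Q)\big)_S$ belongs to $\mathscr P$.*

*Proof:* We first treat tuples without $Q$. For finite-valued $U$ satisfying (F1), define
$$d(U)=\Big\|P_{UY}-P_Y\prod_iP_{U_i|Y}\Big\|+r-I(U;Y).$$
We claim that if $d(U)\to0$, then the distance from the profile of $U$ to $\mathscr P$ tends to zero.

Let $A_i=P(Y=\cdot\,|U_i)$ have law $\mu_i$. Any subsequence has a further subsequence along which the profiles converge and $(A,V,Y)$ converges weakly, say to $(\bar A,V,Y)$. Since $(V,Y)$ has a fixed finite law, $\bar A$ satisfies (F1) and (F3). The identity $P(A_i\in da,Y=y)=a(y)\mu_i(da)$ also passes to the limit.

Under the law $P_Y\prod_iP_{U_i|Y}$, we have
$$H(Y|U_S)=\int\phi\Big(\Big(p(y)\prod_{i\in S}\frac{a_i(y)}{p(y)}\Big)_y\Big)\prod_{i\in S}\mu_i(da_i),$$
where $\phi(x)=-\sum_yx_y\log(x_y/\sum_zx_z)$ is continuous on the nonnegative orthant. The same formula with the limiting measures gives $H(Y|\bar A_S)$. By uniform continuity, $I(U_S;Y)\to I(\bar A_S;Y)$ under the true law as well. In particular, $\bar A$ satisfies (F2).

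Lower semicontinuity of mutual information and data processing give $I(\bar A_S;V|Y)\leqslant\lim I(U_S;V|Y)$. The claim now follows from Lemma 5.

We return to the given sequence. Since
$$I(Q;V|Y)=\sum_{v,y}p(v,y)D(P_{Q|V=v}\|P_{Q|Y=y}),$$
Pinsker's inequality gives $\|P_{Q|V=v}-P_{Q|Y=y}\|\to0$ whenever $W(y|v)>0$. Chaining along paths of $\Gamma$, we obtain
$$\|P_{Q|V=v}-P_{Q|C=C(v)}\|\to0\quad\text{for all }v.\tag{5}$$

Replace $P_{Q|V}$ by $P_{Q|C}$, keeping $P_{U|Q,V}$ and $W$. The joint law changes by $o(1)$ in total variation, so the information quantities in the conclusion change by $o(1)$. The distance $\|P_{UYQ}-P_{YQ}\prod_iP_{U_i|YQ}\|$ was $o(1)$ by Pinsker's inequality, and remains so.

We can now write $Q=Q'_C$, where $Q'=(Q'_c)_c$ is independent of $(V,Y)$, and generate $U$ from $(Q,V)$. Put $U'_i=(U_i,C)$. Then
$$I(U'_S;Y|Q')\geqslant I(U_S,Q;Y),\qquad I(U'_S;V|Y,Q')=I(U_S;V|Y,Q).$$
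Given each value of $Q'$, the tuple $U'$ satisfies (F1), and the average of $d(U')$ over $Q'$ tends to zero. Distance to $\mathscr P$ is convex and is bounded on profiles. By the claim and Markov's inequality, the average profile approaches $\mathscr P$, which proves the lemma. ∎

## IV. Lossless Rates of TIN Decoding

We now give the main result.

**Theorem 7.** *Let $W$ be any memoryless cell channel with $2^k$ levels and finitely many outputs. A vector $R\geqslant0$ with $R([k])=r$ belongs to $\mathscr F$ if and only if some convex combination $(\alpha,\beta)$ of profiles of factorizations satisfies*
$$R(S)\leqslant\min\{\alpha(S),\ |S|-\beta(S)\}\quad\text{for all nonempty }S\subseteq[k].\tag{6}$$
*It suffices to use factorizations in which each $U_i$ takes at most $2^{(k+1)q}$ values.*

*Proof:* The alphabet bound is Lemma 5. We prove necessity in parts 1)–4) and sufficiency in parts 5)–7).

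*1) Choice of scale.* Let $R\in\mathscr F$ and $\eta>0$. Partition the simplex of output distributions into $\Lambda$ convex pieces, on each of which entropy varies by at most $\eta$. Choose integers
$$N\geqslant\max\{4,\ k(\log q+4\log\Lambda)/\eta\},\qquad J>k(\log q)/\eta.$$
Take a labeling with $I(X_i;Y^n)\geqslant n(R_i-\eta N^{-2J}/k)$ for all $i$. By repeating it, we may assume that $N^{2J}$ divides $n$. From (1) and the independence of the pages,
$$T(X|Y^n)\leqslant\eta nN^{-2J},\qquad I(X_S;Y^n)\geqslant n(R(S)-\eta).\tag{7}$$

Permute the cells by an independent uniform permutation $\Pi$. Then $\Pi$ is independent of $(V^n,Y^n)$, and the cells play symmetric roles. In parts 1)–4), all quantities involving the block of cells are implicitly conditioned on $\Pi$.

Put $e_S(t)=H(Y_t|X_S,Y_{>t})$. By symmetry, this is nondecreasing in $t$, and its sum over $t$ is $H(Y^n|X_S)$. Hence
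$$\sum_{u\leqslant t}e_S(u)\leqslant t\big(H(Y)-R(S)+\eta\big).\tag{8}$$
Since $0\leqslant\sum_ie_i(t)\leqslant k\log q$, there is a $t_0=nN^{-2j}$, with $0\leqslant j<J$, such that
$$\sum_i\big(e_i(t_0)-e_i(t_0/N^2)\big)\leqslant\eta.\tag{9}$$
Set $\tau=t_0/N$. By (7), $T(X|Y^n)\leqslant\eta\tau$.

*2) Conditional independence.* For $j\leqslant t_0$, let $A_{ij}$ be the piece of the simplex that contains $P(Y_j=\cdot\,|X_i,Y_{>t_0},\Pi)$. Since the pieces are convex,
$$H(Y_j|A_{ij})\leqslant e_i(t_0)+\eta.\tag{10}$$
Write $B_j=(A_{1j},\ldots,A_{kj})$. This construction is symmetric in the cells $[1:t_0]$.

Repeated use of (3), which is the wringing step, gives
$$\sum_{t\leqslant t_0}T(B_t|Y^n,B_{<t})\leqslant T(X|Y^n)\leqslant\eta\tau.$$
Fix $t\in[\tau+1:2\tau]$ whose summand is at most $\eta$. Define
$$(V,Y)=(V_t,Y_t),\qquad U_i=A_{it},\qquad Q=\big(\Pi,B_{<t},(Y_j)_{j\neq t}\big).$$
The tuple $(Q,U)$ is a function of $\Pi$, $V^n$, and the outputs other than $Y_t$. Thus $(Q,U)-V-Y$, and
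$$T(U|Y,Q)\leqslant\eta.\tag{11}$$

*3) Information about the level.* Let $G=[t:t_0]$, so that $|G|\geqslant t_0/2$. For every $S$, including the empty set,
$$\begin{aligned}
I(U_S,Q;V|Y)&\leqslant I(X_S,B_{<t};V_t|Y^n)\\
&\overset{(a)}{\leqslant}\frac{I(X_S;V_G|Y^n)+H(B_{<t})}{|G|}\\
&\overset{(b)}{\leqslant}\frac{I(X_S;V^n|Y^n)}{n}+\frac{4k\log\Lambda}{N}\\
&\overset{(c)}{\leqslant}|S|-R(S)+2\eta.
\end{aligned}\tag{12}$$
Step (a) uses the symmetry of the cells in $G$ and the independence of the levels given $Y^n$. Step (b) holds because the increments $I(X_S;V_j|Y^n,V_{<j})=I(X_S,V_{<j};V_j|Y^n)$ are nondecreasing in $j$. Step (c) follows from (7), since $I(X_S;V^n|Y^n)=n|S|-I(X_S;Y^n)$.

*4) Information about the output.* Let $A_i^t=(A_{i1},\ldots,A_{it})$, which is a function of $(X_i,Y_{>t})$. By (10),
$$H(Y^t|A_i^t,Y_{>t})\leqslant t\big(e_i(t_0)+\eta\big).$$
By monotonicity and $t_0/N^2\leqslant t/N$,
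$$H(Y^t|X_i,Y_{>t})=\sum_{u\leqslant t}e_i(u)\geqslant t\,e_i(t_0/N^2)-\frac tN\log q.$$
Subtracting and using (9), we get $\sum_iI(X_i;Y^t|A_i^t,Y_{>t})\leqslant(k+2)\eta t$. Inequality (4) extends this to every set of pages:
$$I(X_S;Y^t|A_S^t,Y_{>t})\leqslant(k+3)\eta t.$$
Together with (8), this gives
$$\sum_{u\leqslant t}H(Y_u|A_S^t,Y_{>u})=H(Y^t|A_S^t,Y_{>t})\leqslant t\big(H(Y)-R(S)+(k+4)\eta\big).$$
In the $u$th summand, condition further on all outputs other than $Y_u$ and on all $B_j$ with $j\leqslant t$, $j\neq u$. By symmetry, each summand then becomes $H(Y|U_S,Q)$. Therefore
$$I(U_S,Q;Y)\geqslant R(S)-(k+4)\eta.\tag{13}$$

Now let $\eta\to0$. The hypotheses of Lemma 6 follow from (11), from (12) with $S=\emptyset$, and from (13) with $S=[k]$. By (12) and (13), the resulting point of $\mathscr P$ satisfies (6). So does any convex combination of profiles that dominates it. This proves necessity.

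*5) Covering.* Suppose that (6) holds. Represent the convex combination by a finite time-sharing variable $Q$, independent of $(V,Y)$. Put $E_i=1-R_i$, so that $E(S)\geqslant\beta(S)$. By (F1) and (F3),
$$\beta(S)=\sum_{i\in S}H(U_i|Y,Q)-H(U_S|V,Q),$$
which is supermodular. Lower the coordinates of $E$ one at a time until each belongs to a tight constraint. By supermodularity, unions of tight sets are tight. We obtain $0\leqslant E'\leqslant E$ with $E'(S)\geqslant\beta(S)$ for all $S$, and with equality for $S=[k]$.

Fix a small $\epsilon>0$ and let $c_i=E_i'+\alpha(\{i\})+\epsilon$. Then
$$c(S)>\sum_{i\in S}H(U_i|Q)-H(U_S|V,Q)\quad\text{for all nonempty }S.$$
Given an i.i.d. sequence $Q^n$, draw independent codebooks of rates $c_i$ from the distributions $P_{U_i|Q}$. We apply the multivariate covering lemma [7, Lemma 8.2] (see also [10]). It states that, under the displayed inequalities and with probability tending to one, some choice of codewords has a joint type with $(Q^n,V^n)$ within any prescribed distance of $P_{UQV}$.

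For large $n$, fix a good realization of $Q^n$ and the codebooks. Let $M_i$ be the index selected in codebook $i$, as a function of $V^n$. Subadditivity, concavity, and continuity of conditional entropy give
$$H(Y^n|M_S)\leqslant n\big(H(Y|U_S,Q)+\epsilon\big),\qquad H(V^n|M,Y^n)\leqslant n\big(H(V|U,Y,Q)+\epsilon\big).$$
It follows that
$$I(M_S;Y^n)\geqslant n(\alpha(S)-\epsilon),\quad H(M_i|Y^n)\leqslant n(E_i'+3\epsilon),\quad H(M|Y^n)\geqslant n\big(E'([k])-\epsilon\big).$$
The last two bounds imply $H(M_S|Y^n)\geqslant n(E'(S)-3k\epsilon)$ for nonempty $S$.

Append $\lceil n(E_i-E_i')\rceil$ fresh fair bits to $M_i$. Since $\alpha(S)+E(S)\geqslant|S|$ by (6), we now have
$$H(M_i|Y^n)\leqslant n(1-R_i+4\epsilon),\qquad H(M_S)\geqslant n\big(|S|-(3k+1)\epsilon\big).\tag{14}$$

*6) Making the pages uniform.* We use [14, Theorem 1]. It states that if $m$ i.i.d. copies of each $M_i$ are randomly binned at rate $b_i$, and $b(S)<H(M_S)$ for all nonempty $S$, then the bin indices become jointly uniform in expected total variation as $m\to\infty$.

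By (14), we may take $b_i=n(1-(3k+2)\epsilon)$. Fix good binnings and pad each index to $mn$ bits with fresh fair bits. Using further independent randomness, modify the resulting tuple on an event of vanishing probability so that it becomes exactly uniform. Call it $X$. Then $X-V^{mn}-Y^{mn}$, and (14) and Fano's inequality give
$$I(X_i;Y^{mn})\geqslant mn\big(R_i-(3k+6)\epsilon\big)-o(m).$$

*7) Making the map bijective.* Both $X$ and $V^{mn}$ are uniform on sets of size $2^{kmn}$, so the transition matrix between them is doubly stochastic. By Birkhoff's theorem, it is a convex combination of labelings. Mutual information is convex in the channel. Hence the corresponding average of $I(X_i;Y^{mn})$ over these labelings is at least the value in part 6), for every $i$. Since $\mathscr R^{TIN}_\infty$ is closed and convex, letting $m\to\infty$ and then $\epsilon\to0$ gives $R\in\mathscr F$. ∎

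Theorems 1 and 15 of [9] tell when the TIN and SC regions of one single-cell labeling coincide. We obtain the following multi-cell counterpart. Let $\bar V$ be the level $V$ with identical rows of $W$ identified.

**Corollary 8.** *We have $\mathscr R^{TIN}_\infty=\mathscr R^{SC}_\infty$ if and only if $H(C)\geqslant\lfloor r\rfloor$ and $H(\bar V)\leqslant\lceil r\rceil$.*

*Proof:* By Lemma 2, symmetry, and convexity, the regions coincide exactly when $\mathscr F$ contains the vertex $R=(1,\ldots,1,r-\lfloor r\rfloor,0,\ldots,0)$.

Suppose it does. For $S=[1:\lfloor r\rfloor]$, (6) gives $\beta(S)=0$. The argument for (5) then gives $U_S-C-V$ for every factorization used, so $\lfloor r\rfloor\leqslant\alpha(S)\leqslant H(C)$. For $S=[1:\lceil r\rceil]$, (6) gives $\alpha(S)=r$. Then $U_S$ determines $W(\cdot|V)$, so $H(\bar V)\leqslant r+\beta(S)\leqslant\lceil r\rceil$. If either set is empty, the corresponding bound is trivial.

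Conversely, if $r$ is an integer, take $U_i=C$ for all $i$. Otherwise, take $U_{\lceil r\rceil}=\bar V$ and $U_i=C$ for the other pages. Sets containing $\lceil r\rceil$ then have $\alpha=r$ and $\beta=H(\bar V)-r\leqslant\lceil r\rceil-r$. The other sets have $\alpha=H(C)$ and $\beta=0$. In both cases, (6) holds. ∎

**Corollary 9.** *For MLC flash memory, $\mathscr F$ is the segment joining $(R^*,r-R^*)$ and $(r-R^*,R^*)$, where*
$$R^*=\max\{I(U_1;Y|Q):\ I(U_1;V|Q)=1\}$$
*and the maximum is over factorizations time-shared by a variable $Q$ independent of $(V,Y)$.*

*Proof:* Write $\alpha_i=\alpha(\{i\})$ and $\beta_i=\beta(\{i\})$, so that $I(U_1;V|Q)=\alpha_1+\beta_1$. The *trivial* factorizations $(V,0)$ and $(0,V)$ have $(\alpha_1,\beta_1)=(r,2-r)$ and $(0,0)$. Mixing with the first if $\alpha_1+\beta_1<1$, and with the second otherwise, makes $\alpha_1+\beta_1=1$ without decreasing $\min\{\alpha_1,1-\beta_1\}$. Thus $R_1\leqslant R^*$ on $\mathscr F$.

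By (F2) and (F3), $\alpha_1+\alpha_2\geqslant r$ and $\beta_1+\beta_2\leqslant\beta(\{1,2\})\leqslant2-r$. Hence $(R^*,r-R^*)$ satisfies (6). Symmetry and convexity complete the proof. ∎

## V. Performance for Different Channel Models

In this section, we find the factorizations needed in Theorem 7 for three families of channels. In each family the rows of $W$ are distinct, so every factorization determines $V$.

### A. Early Stage P/E Cycling Model

Let $\ell=2^k-1$. In this model [9, Tables I and VI], a level $v<\ell$ produces exactly the outputs $s_v$ and $s_{v+1}$, and level $\ell$ produces only $s_\ell$. The data retention model is its mirror image.

Choose an *owner* $o(t)\in[k]$ for each $t\in[1:\ell-1]$. Also choose $g_1,\ldots,g_k\in(0,1]$ with product $P(V=\ell-1|Y=s_\ell)$. Define
$$U_i^*=(N_i,b_i),\qquad N_i=|\{t\in[1:\ell-1]:\ t\leqslant V,\ o(t)=i\}|.\tag{15}$$
Here $b=0$ if $V<\ell$. If $V=\ell$, then $b$ has the law of independent bits with $P(b_i=0)=g_i$, conditioned on $b\neq0$.

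The tuple $U^*$ determines $V$. Given $s_t$ with $t<\ell$, at most one of its components is random. Given $s_\ell$, the $N_i$ are constant and the $b_i$ are independent. So $U^*$ is a factorization.

**Theorem 10.** *For the early stage model and any $k$, Theorem 7 holds with only the factorizations (15).*

*Proof:* Let $U$ be a finite-valued factorization. By (F3), its support $D_t$ given $Y=s_t$ is a box, that is, a Cartesian product. Let $F_v$ be its support given $V=v$.

For $v<\ell$, the identity $P(Y=\cdot\,|U)=W(\cdot|V)$ shows that $F_v=D_v\cap D_{v+1}$. Thus $F_v$ is a box $\prod_iF_{i,v}$. The law of $U$ given $V=v$ is its law given $s_v$, conditioned on this box. It is therefore a product $\prod_i\mu_{i,v}$.

For $1\leqslant t<\ell$, the box $D_t$ is the disjoint union of $F_{t-1}$ and $F_t$. Two nonempty boxes that partition a box have disjoint sides in one coordinate and equal sides in all others. Call that coordinate $o(t)$. Then $\mu_{i,t-1}=\mu_{i,t}$ for $i\neq o(t)$, so $\mu_{i,v}$ depends on $v$ only through $N_i$.

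When $Y=s_\ell$, let $b_i$ indicate that $U_i\notin F_{i,\ell-1}$. Otherwise let $b_i=0$. This realizes a tuple (15) jointly with $U$, with two properties:

1. Each $U_i^*$ is a function of $(U_i,Y)$.
2. Given $(U^*,Y)$, the $U_i$ are independent, and the law of $U_i$ depends only on $U_i^*$.

The first gives $I(U_S^*;V|Y)\leqslant I(U_S;V|Y)$. The second gives $U_S-U_S^*-Y$, so $I(U_S;Y)\leqslant I(U_S^*;Y)$. Thus $U^*$ dominates $U$. ∎

**Example 1** Take the MLC channel of [9, Example 1], in which levels $0,1,2$ are read correctly with probabilities $0.98$, $0.97$, $0.99$. To four decimals, $r=1.8957$. Time sharing of all 24 single-cell labelings attains this sum rate only for $0.9445\leqslant R_1\leqslant0.9512$.

Now use (15) with $g_1=0.05$ and $o(2)=2$. The pair $\big(I(U_1^*;V),I(U_1^*;V|Y)\big)$ is $(0.7337,0.0112)$ if $o(1)=2$, and $(1.4283,0.0465)$ if $o(1)=1$. Giving weight $0.3834$ to the latter in Corollary 9 shows that $\mathscr F$ covers
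$$0.9204\leqslant R_1\leqslant0.9753.$$
This interval is about eight times as long. The redundancy of the first page falls from $0.0488$ to $0.0247$ with no loss of sum rate.

### B. Late Stage P/E Cycling Model

In this MLC model [9, Table III], levels $0,1,2,3$ have output supports $\{s_0,s_1,s_3\}$, $\{s_1,s_2\}$, $\{s_2,s_3\}$, and $\{s_3\}$. No single-cell labeling is lossless [9, Lemmas 6, 10, and 11].

Let $p_v=P(V=v|Y=s_3)$. For $\gamma\in[p_0+p_2,1]$, define a factorization $U^\gamma$ as follows. If $Y\neq s_3$, then $U^\gamma=(0,V)$. Given $Y=s_3$, the two components are independent:

- $U_1^\gamma$ is a bit with $P(U_1^\gamma=0)=\gamma$.
- $U_2^\gamma$ equals $0,2,3$ with probabilities $p_0/\gamma$, $p_2/\gamma$, $1-(p_0+p_2)/\gamma$.

In this case, the pairs $(0,0)$ and $(0,2)$ correspond to levels $0$ and $2$, and all other pairs to level $3$.

**Theorem 11.** *For the late stage MLC model, Theorem 7 holds with only the factorizations $U^\gamma$ and those obtained by exchanging their components. Moreover, $R^*>r/2$.*

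*Proof:* We use the notation of the preceding proof. The sets $F_0=D_0$, $F_1=D_1\cap D_2$, and $F_2=D_2\cap D_3$ are boxes. The partitions $D_1=F_0\cup F_1$ and $D_2=F_1\cup F_2$ define owners $o(1)$ and $o(2)$.

If the owners differed, each side of $F_1$ would be a side of $F_0$ or of $F_2$. The box $D_3$ contains $F_0\cup F_2$, so it would contain $F_1$, contrary to $W(s_3|1)=0$.

We may therefore assume that both owners are page 2. Then $U_1$ has the same law given $V=0$, $1$, or $2$. Call its support $F$. Let $U_1^*$ indicate that $U_1\notin F$. Put $U_2^*=V$ if $Y\neq s_3$. If $Y=s_3$, let $U_2^*$ be $0$, $2$, or $3$ according as $U_2$ lies in $F_{2,0}$, in $F_{2,2}$, or in neither. This realizes $U^\gamma$ with $\gamma=P(U_1\in F|Y=s_3)$. Properties 1 and 2 hold, so it dominates $U$.

For the last claim, take $\gamma=p_0+p_2$. The events $U_1^\gamma=1$ and $U_2^\gamma=1$ are disjoint and have positive probability. Hence $\alpha_1+\alpha_2=r+I(U_1^\gamma;U_2^\gamma)>r$, while $\beta_1+\beta_2\leqslant2-r$. One component thus has $\alpha_i>\frac r2(\alpha_i+\beta_i)$. Trivial factorizations satisfy this relation with equality, so the mixing in Corollary 9 gives $R^*>r/2$. ∎

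**Example 2** For the channel of [9, Example 2], $r=1.4649$, and Gray labeling gives the TIN rates $(0.7408,0.7202)$. For $\gamma=0.35$, we have $I(U_1^\gamma;V)=0.5409$ and $I(U_1^\gamma;V|Y)=0.1065$. Mixing with $(V,0)$ shows that $\mathscr F$ covers $0.7063\leqslant R_1\leqslant0.7586$. In particular, the whole TIN loss can be removed without lowering either Gray rate.

### C. Generic Channels

**Theorem 12.** *Suppose that all entries of $W$ are positive, and that the vectors $\big(W(y|a)W(y|b)\big)_y$, for $a\leqslant b$, are pairwise non-proportional. Then*
$$\mathscr F=\{(r/k,\ldots,r/k)\}.$$
*For $q\geqslant2$, the hypothesis holds outside a set of channels of Lebesgue measure zero.*

*Proof:* The hypothesis makes the rows distinct, so $r>0$. Let $A_i$ be the posteriors of a finite-valued factorization. For $S=[k]$, the right side of (2) is proportional to a row of $W$. Hence every $A_i$ is strictly positive, and by (F3), every combination of their values occurs.

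Suppose that two of the $A_i$ are nonconstant. Choose two values for each and fix the rest. The four combinations give levels $a,b,c,d$ with $a\notin\{b,c\}$ and
$$W(\cdot|a)W(\cdot|d)\propto W(\cdot|b)W(\cdot|c),$$
contrary to the hypothesis. So exactly one $A_i$ is nonconstant, and it determines $V$.

In a convex combination, let $\theta_i$ be the weight of the factorizations whose nonconstant posterior is $A_i$. Then $\alpha(\{i\})=\theta_ir$ and $\beta(\{i\})\geqslant\theta_i(k-r)$. Since $R([k])=r$, the first bound in (6) forces $R_i=\theta_ir$. The second then gives $k\theta_i\leqslant1$, so every $\theta_i$ equals $1/k$.

Finally, each excluded proportionality imposes a nontrivial polynomial equation on the likelihood ratios of two fixed outputs. ∎

**Remark 1** The region $\mathscr R^{TIN}_\infty$ is compact. For the channels of Theorem 12, any prescribed positive difference between two page rates therefore costs a positive amount of sum rate, uniformly over all labelings and all $n$.

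## VI. Conclusion

We characterized the page rates at which multi-cell labelings let TIN decoding attain the SC sum rate, for uniform inputs and every memoryless cell channel with finitely many outputs. For the P/E cycling models, the formula reduces to explicit families of factorizations, and for the channel parameters of [9] it improves on time sharing. For almost every channel, only equal page rates are lossless. We have not determined the part of $\mathscr R^{TIN}_\infty$ below the maximum sum rate, and our achievability proof does not provide labelings of low complexity.
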